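\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\db}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\wt}{\mathsf{weight}}
\newcommand{\iso}{\mathsf{iso}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\high}{\mathsf{high}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Preventing Singling Out Without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the General Data Protection Regulation (GDPR), a release is anonymous only if it does not let anyone be singled out. Cohen and Nissim modeled this requirement as \emph{security against predicate singling out} (PSO security). They showed that differential privacy provides it, that $k$-anonymity does not, and that it fails to compose. This leaves open whether the requirement ever forces a data controller to use random noise.

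We prove that for non-interactive releases it does not. If a PSO-secure mechanism meets an accuracy requirement on each dataset with inverse-polynomial probability, then a \emph{deterministic} PSO-secure mechanism meets it on every dataset. No extra rows are used and no accuracy is lost. The only assumption is that rows have polynomial length. The construction is not computationally efficient.

We then determine what composition demands. Among the standards that prevent singling out by rare predicates, accept an exact histogram, and are closed under recoding and adaptive composition, there is a unique largest one. Up to small error, its members are the mixtures of deterministic mechanisms in which one row can bring about only polynomially many outputs. This standard needs no noise either.

For example, $k$ totals can be released deterministically, with error $\widetilde O(\sqrt k)$, so that even an adversary who knows all rows but one cannot single out the last. In contrast, every deterministic rounding of the table of totals that is PSO secure has error $\Omega(\min\{n,k/\log n\})$ on datasets of $n$ rows.
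\end{abstract}

\section{Introduction}

The GDPR does not regulate anonymous information, and its Recital~26 names singling out as a way in which a person may remain identifiable. A controller who wants to anonymize must choose a technique. The guidance of the Article~29 Working Party sorts the candidates into two families, randomization and generalization~\cite{WP14}. There are practical reasons to prefer a deterministic technique. An auditor can rerun it, it has no secret coins to protect, and its accuracy does not depend on luck.

The mathematical evidence has favored randomization. Cohen and Nissim~\cite{CN20} say that an adversary \emph{predicate singles out} if, given a release computed from $n$ independent draws from a population, it finds a predicate that matches exactly one of them far more often than chance would allow. Differential privacy~\cite{DMNS06} prevents this. Typical $k$-anonymizers do not~\cite{CN20,Coh22}. One exact count is secure, but $\omega(\log n)$ exact counts are not, whereas noise allows nearly $n^2$ counts to be answered with nontrivial accuracy.

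\paragraph{Two questions.}
Is the noise responsible for this difference? If so, then for some data products the law implicitly requires randomization. The second question concerns composition. Two PSO-secure releases can together reveal a row, and Cohen and Nissim suggest that failure to compose may be inherent in singling out. If there is a composable version that still accepts exact statistics, what does it permit, and does \emph{it} require noise?

\paragraph{Earlier work.}
Privacy without noise has been studied for particular statistics, often by relying on the adversary's uncertainty about the data~\cite{BBG11,BGKS13,BBRR26}. Closest to us is Farokhi's \emph{noiseless privacy}~\cite{Far19}, which bounds the number of outputs that one person's data can bring about and is achieved there by quantization. We use this quantity under the name \emph{menu size}. Security against an adversary who knows all rows but one was studied by Balle, Cherubin and Hayes~\cite{BCH22} and adapted to singling out by Kulynych et al.~\cite{KGK25}. These works do not show that deterministic mechanisms can match the accuracy of randomized ones.

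For related notions, randomness is needed. Differential privacy can use few random bits, but not none~\cite{CSV25,HM25,GKKM26}, and randomness is necessary for adaptive data analysis against unbounded analysts~\cite{CKM26}. Demanding composition has also led back to differential privacy, both for axiomatic privacy measures with sublinear composition~\cite{BPP25} and for Pufferfish privacy~\cite{BHG26}.

\subsection{Our contributions}

\subsubsection{Removing the randomness}

A \emph{task} specifies which outputs are acceptable for each dataset. It may ask for statistics within a given error, a faithful synthetic dataset, or a model with low training error.

\medskip\noindent\textbf{Theorem~\ref{thm:main}} (informal). Every task that a PSO-secure mechanism solves with probability $1/\poly(n)$ is solved with certainty by a deterministic PSO-secure mechanism.
\medskip

The security notion is exactly that of~\cite{CN20}. It covers all data distributions, including those chosen after the deterministic mechanism is published. The original mechanism need not be differentially private.

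The mechanism of Theorem~\ref{thm:main} looks at the order of the rows, which one may regard as a hidden source of randomness. Theorem~\ref{thm:sym} removes this dependence too. For any given threshold on the rarity of predicates, a mechanism with risk $\rho$ can be replaced by a function of the \emph{unordered} dataset with risk $\poly(n)\cdot\rho^{1/3}$.

Fixing the coins of a mechanism does not prove these theorems, since counts with known noise are exact counts. We instead fix a sparse random set of \emph{outputs}, dense enough that every dataset has an acceptable output in it. This combines correlated sampling~\cite{KT02,Hol07}, previously used to relate privacy and replicability~\cite{BGH23}, with a union bound as in Newman's theorem~\cite{New91}. The difficulty is that there are too many distributions for the union bound. We reduce to distributions in which one row is arbitrary and the rest come from a pool of $n^2$ values. We then treat separately the datasets that an adversary could guess and those it could not.

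\subsubsection{The largest composable standard}

\textbf{Theorems~\ref{thm:largest} and~\ref{thm:mixture}} (informal). Security against an adversary who knows all other rows is the most permissive composable standard that prevents singling out by rare predicates and accepts an exact histogram. A mechanism meets it if and only if it is close to a mixture of deterministic mechanisms with polynomial menu size.
\medskip

Every task solvable under this standard is solvable by a single such deterministic mechanism, which ignores row order (Corollary~\ref{cor:composable}). In particular, every task solvable with differential privacy is (Theorem~\ref{thm:menu}). Section~\ref{sec:limits} shows that rounding a table cannot achieve the same, and that the risk of order-independent deterministic mechanisms must grow with the row length.

\subsection{Implications for the GDPR}

To the extent that PSO security models singling out, that criterion does not separate randomized from deterministic anonymization, even when composition is required. Whatever can be published safely with noise can in principle be published safely without it. For instance, a controller can release intervals that always contain the true statistics and are about as narrow as differentially private confidence intervals.

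This does not vindicate existing deterministic practice. Our mechanisms inspect the individual rows when choosing an output, and Theorem~\ref{thm:round} shows that they must. Nor is PSO security sufficient for anonymity. An adversary who has narrowed the dataset down to two candidates with different outputs learns from a deterministic release which is right. An argument that the law requires noise can rest on such inferences, on computational cost, on interaction, or on concrete polynomial factors in the risk, but not on PSO security alone.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Rows lie in $X=\zo^d$, and a dataset $\db$ has $n\ge2$ rows. Asymptotics are in $n$, with $d=d(n)$. Logarithms are base $2$, and $a_+=\max\{a,0\}$. A \emph{mechanism} $M$ gives, for each $n$, a map from $X^n$ to distributions on a finite set $Y$. We write $P_\db(y)=\Pr[M(\db)=y]$. Mechanisms and adversaries are non-uniform and computationally unbounded.

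A mechanism is \emph{symmetric} if it ignores the order of the rows. Datasets can then be viewed as multisets. We use $\vb$ for a multiset of $n-1$ rows and $\vb+z$ for the result of adding the row $z$.

A \emph{task} $G$ assigns to each dataset a set $G(\db)\subseteq Y$ that does not depend on row order. $M$ \emph{solves $G$ with probability $\beta>0$} if $\Pr[M(\db)\in G(\db)]\ge\beta$ for every $\db$. A deterministic $F$ \emph{solves} $G$ if $F(\db)\in G(\db)$ for every $\db$.

\subsection{Preliminaries on singling out}

For $p:X\to\zo$ and a distribution $D$ on $X$, let $\wt_D(p)=\E_{z\sim D}[p(z)]$. Write $\iso(p,\db)$ if exactly one row of $\db$ satisfies $p$. The \emph{risk} of $M$ at weight $w$ is
\[
R_M(w)=\sup_{D,\mathsf A}\ \Pr_{\db\sim D^n,\ p\gets\mathsf A(M(\db))}\bigl[\iso(p,\db)\wedge\wt_D(p)\le w\bigr].
\]
Define $R^\high_M(w)$ in the same way with $\wt_D(p)\ge w$. We may assume that the adversary is deterministic and always respects the weight constraint.

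\begin{definition}[\cite{CN20}]
$M$ is \emph{low-PSO secure} if $R_M(w)$ is negligible for every negligible $w$. It is \emph{PSO secure} if in addition $R^\high_M(w)$ is negligible for every $w=\omega(\log n/n)$.
\end{definition}

The original definition subtracts a baseline, which is negligible in both ranges. The low-weight condition is the primary one in~\cite{CN20}. Shuffling the input of $M$ changes neither risk (the Permutation Proposition of~\cite{CN20}), and it preserves accuracy and differential privacy. \emph{We therefore assume that the randomized mechanism $M$ is symmetric.}

An adversary can always name an atom of mass $w$, so
\begin{equation}\label{eq:base}
R_M(w)\ge nw(1-w)^{n-1}\ge nw/e\qquad\text{for }0<w\le1/n.
\end{equation}

\begin{fact}\label{fact:diag}
Let $\rho_n(w)$ be nondecreasing in $w$. Then $\rho_n(w(n))$ is negligible for all negligible $w$ if and only if for every $c$ there is an $a$ with $\rho_n(n^{-a})\le n^{-c}$ for all large $n$.
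\end{fact}

The proofs for this section are in Appendix~\ref{app:prelim}.

\subsection{Preliminaries from random sampling}

If $Z$ is a sum of independent random variables in $[0,b]$, then
\begin{equation}\label{eq:tail}
\Pr[Z>2\E Z+tb]\le e^{-t}.
\end{equation}
Let $\Omega=Y\times(0,1]$, with the product $\mu$ of counting measure and Lebesgue measure. The region under the output distribution of $M(\db)$ is
\[
A_\db=\{(y,u)\in\Omega:u\le P_\db(y)\}.
\]
It has measure $1$. We call $y$ the \emph{label} of the point $(y,u)$. The label of a uniform point of $A_\db$ is distributed as $M(\db)$.

\begin{lemma}[Nets]\label{lem:net}
Let $\lambda,t$ be positive integers. Suppose we are given \emph{tests} $g:\Omega\to[0,b_g]$ and \emph{targets} $C\subseteq\Omega$ with $\lambda\mu(C)\ge8t$, fewer than $e^t$ in total. Then there is a finite set $\Pi\subseteq\Omega$, called a net of intensity $\lambda$, such that for all tests and targets
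\[
\sum_{\omega\in\Pi}g(\omega)\le2\lambda\int g\,d\mu+tb_g
\qquad\text{and}\qquad
|\Pi\cap C|\ge\lambda\mu(C)/2 .
\]
\end{lemma}

\section{Informed adversaries, envelopes and menus}\label{sec:menus}

We begin with a single unknown row. A \emph{channel} $W$ assigns to each $z\in X$ a probability density $W_z$ on a common measure space. Let
\[
\guess_W(w)=\sup\ \sum_zD(z)\int W_z(\omega)\,p_\omega(z)\,d\omega ,
\]
where the supremum is over distributions $D$ and strategies $\omega\mapsto p_\omega$ with $\wt_D(p_\omega)\le w$.

\begin{definition}[Envelope]
A \emph{$(K,\delta)$-envelope} for $W$ is a function $q\ge0$ with $\int q\le K$ and $\int(W_z-q)_+\le\delta$ for every $z$.
\end{definition}

\begin{lemma}\label{lem:env}
(a) If $W$ has a $(K,\delta)$-envelope then $\guess_W(w)\le Kw+\delta$. This holds for arbitrary nonnegative functions $W_z$.

(b) If $\guess_W(w)\le\delta$ then $W$ has a $(1+\delta/w,\delta)$-envelope $q\le\max_zW_z$.
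\end{lemma}

\begin{proof}
For (a), use $W_z\le q+(W_z-q)_+$. The first term contributes at most $w\int q$ and the second at most $\delta$.

For (b), start with $q_0=0$. While some $z$ has $\int(W_z-q_j)_+>\delta$, set $z_{j+1}=z$ and $q_{j+1}=\max\{q_j,W_z\}$. The chosen rows are distinct, and each step adds more than $\delta$ to $\int q_j$. Suppose the process reaches $N=\lceil1/w\rceil$ steps. Let $D$ be uniform on $z_1,\dots,z_N$, and on seeing $\omega$ name the $z_i$ that maximizes $W_{z_i}(\omega)$. This predicate has weight $1/N\le w$ and succeeds with probability $\frac1N\int q_N>\delta$, a contradiction.

So the process stops at some $j<1/w$. Take $q=q_j$. If $j\le1$ then $\int q\le1$. Otherwise give mass $w$ to each of $z_2,\dots,z_j$ and the rest to $z_1$. Naming the likeliest of $z_2,\dots,z_j$ succeeds with probability $w\int\max_{i\ge2}W_{z_i}\ge w(\int q-1)$. Hence $\int q\le1+\delta/w$.
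\end{proof}

\begin{definition}[Informed security, cf.~\cite{BCH22,KGK25}]
The \emph{channel of $M$ at $\vb$} is $z\mapsto P_{\vb+z}$. Let $I_M(w)$ be the maximum of $\guess_W(w)$ over these channels. $M$ is \emph{informed-secure} if $I_M(w)$ is negligible for every negligible $w$.
\end{definition}

\begin{definition}[Menu size, cf.~\cite{Far19}]
The \emph{menu} of a symmetric deterministic mechanism $F$ at $\vb$ is $\{F(\vb+z):z\in X\}$. The \emph{menu size} of $F$ is the largest size of a menu.
\end{definition}

A union bound over the rows gives $R_M(w)\le nI_M(w)$. If $F$ has menu size $L$, then the indicator of a menu is an $(L,0)$-envelope, so
\begin{equation}\label{eq:menu}
I_F(w)\le Lw\qquad\text{and}\qquad R_F(w)\le nLw .
\end{equation}

\subsection{From envelopes to menus}

All our constructions use the following step. Let $M$ solve $G$ with probability $\beta$. Suppose that some of the multisets $\vb$ have been given a \emph{list} $B_\vb\subseteq\Omega$ with
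\begin{equation}\label{eq:list}
\mu(A_{\vb+z}\setminus B_\vb)\le\beta/(2n)\qquad\text{for all }z .
\end{equation}
The \emph{core} $C_\db$ is the set of points of $A_\db$ that have a label in $G(\db)$ and lie in $B_\vb$ for every $\vb\subset\db$ that has a list. There are at most $n$ such $\vb$, so
\begin{equation}\label{eq:core}
\mu(C_\db)\ge\beta/2 .
\end{equation}

\begin{theorem}\label{thm:menu}
Suppose $M$ solves $G$ with probability $\beta$ and has a $(K,\beta/(2n))$-envelope at every $\vb$, where $K\ge1$. Then a symmetric deterministic mechanism with menu size $O(Knd/\beta)$ solves $G$. In particular, this holds with $K=e^\eps$ if $M$ is $(\eps,\beta/(2n))$-differentially private.
\end{theorem}

\begin{proof}
Let $q_\vb$ be the envelope at $\vb$ and let $B_\vb=\{(y,u)\in\Omega:u\le q_\vb(y)\}$. Then $\mu(B_\vb)\le K$, and \eqref{eq:list} holds because $\mu(A_{\vb+z}\setminus B_\vb)=\sum_y(P_{\vb+z}(y)-q_\vb(y))_+$.

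Apply Lemma~\ref{lem:net} with $t=2nd$ and $\lambda=\lceil16t/\beta\rceil$. The targets are the cores and the tests are the indicators of the lists. Let $F(\db)$ be the label of any point of $\Pi\cap C_\db$. For every $z$, the point chosen for $\vb+z$ lies in $\Pi\cap B_\vb$, which has at most $2\lambda K+t$ elements.

Finally, $(\eps,\delta)$-differential privacy says that $\sum_y(P_{\vb+z}(y)-e^\eps P_{\vb+z_0}(y))_+\le\delta$ for all $\vb,z,z_0$. So $e^\eps P_{\vb+z_0}$ is an $(e^\eps,\delta)$-envelope.
\end{proof}

\begin{corollary}\label{cor:totals}
For any $f_1,\dots,f_k:X\to[0,1]$, a symmetric deterministic mechanism with menu size $O(nd)$ outputs all the totals $\sum_if_j(x_i)$ to within $O(\sqrt{k\log n\log(2k)})$ on every dataset.
\end{corollary}

\begin{proof}
Adding Gaussian noise of standard deviation $O(\sqrt{k\log n})$ to each total is $(1/2,1/(4n))$-differentially private~\cite[Theorem~A.1]{DR14}. It has the stated error with probability at least $1/2$. Round to $\{0,\dots,n\}^k$ and apply Theorem~\ref{thm:menu}.
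\end{proof}

\section{Does PSO security require randomness?}\label{sec:main}

A PSO-secure mechanism may have no useful envelopes, because it may hide one row behind the adversary's ignorance of the others. The encryption mechanism of~\cite{CN20} works this way. We show that such mechanisms can be derandomized as well.

\begin{theorem}\label{thm:main}
Let $d\le\poly(n)$. If a PSO-secure mechanism solves $G$ with probability $\beta\ge1/\poly(n)$, then a deterministic PSO-secure mechanism solves $G$. The same holds for low-PSO security.
\end{theorem}

\begin{theorem}\label{thm:sym}
If $M$ solves $G$ with probability $\beta$ and $0<w\le1/n$, then a symmetric deterministic mechanism $F$ solves $G$ and has
\[
R_F(w)=O\Bigl(n^4d^{5/3}\bigl(R_M(w)/\beta\bigr)^{1/3}\Bigr),
\]
where the implied constant is absolute.
\end{theorem}

Throughout this section,
\[
t=4n^2d\qquad\text{and}\qquad\delta(w)=9nd\,R_M(w).
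\]
By \eqref{eq:base}, $\delta(w)\ge w$ for $w\le1/n$.

\subsection{Reducing to small pools}

First we show that revealing a uniform point of $A_\db$, and not just its label, costs little. This is similar in spirit to the bound on excess functional information in~\cite{LE18}.

\begin{lemma}\label{lem:lift}
Fix $D$ and a nonempty set $\mathcal P$ of predicates. Let $\rho$ be the best probability of isolating with a predicate in $\mathcal P$ given $M(\db)$, where $\db\sim D^n$. Let
\[
g_{D,\mathcal P}(\omega)=\max_{p\in\mathcal P}\Pr_{\db\sim D^n}[\omega\in A_\db\wedge\iso(p,\db)].
\]
Then $\int g_{D,\mathcal P}\,d\mu\le(1+nd)\rho$. This integral is the best probability of isolating with a predicate in $\mathcal P$ given a uniform point of $A_\db$.
\end{lemma}

\begin{proof}
The last sentence holds because a uniform point of $A_\db$ has density $\mathbf 1_{A_\db}$. Let
\[
\rho_y=\max_{p\in\mathcal P}\E_\db\bigl[P_\db(y)\mathbf 1_{\iso(p,\db)}\bigr]\qquad\text{and}\qquad m_y=\max_\db P_\db(y).
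\]
Then $\sum_y\rho_y=\rho$ and $\sum_ym_y\le2^{nd}$. We have three bounds on $g_{D,\mathcal P}(y,u)$. It is zero for $u>m_y$. It is at most $\rho_y/u$ by Markov's inequality. It is at most $\rho$, since an adversary may ignore the output. Splitting the integral at $u=2^{-nd}m_y$ gives
\[
\int_0^1g_{D,\mathcal P}(y,u)\,du\le2^{-nd}m_y\rho+(nd\ln2)\rho_y .
\]
Summing over $y$ proves the lemma.
\end{proof}

A \emph{pool} is a tuple $S\in X^{n^2}$, and $U_S$ is the distribution of a uniformly random entry of $S$. There are only $2^{n^2d}$ pools. Up to $n$ independent uniform positions in a pool are distinct with probability at least $1/2$. Drawing $S\sim D^{n^2}$ therefore shows that for every $D$ and every $\varphi\ge0$,
\begin{equation}\label{eq:pool}
\E_{\vb\sim D^{n-1}}\varphi(\vb)\le2\max_S\E_{\vb\sim U_S^{n-1}}\varphi(\vb).
\end{equation}
Each pool defines a channel into $\Omega$, with densities
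\[
a_{S,z}(\omega)=\Pr_{\vb\sim U_S^{n-1}}[\omega\in A_{\vb+z}].
\]

\begin{lemma}\label{lem:pool}
For every pool $S$ and $0<w\le1/n$ there is $q_{S,w}:\Omega\to[0,1]$ with
\[
w\int q_{S,w}\le2\delta(w)\qquad\text{and}\qquad\int(a_{S,z}-q_{S,w})_+\le\delta(w)\quad\text{for all }z.
\]
\end{lemma}

\begin{proof}
Suppose a strategy $\omega\mapsto p_\omega$ with $\wt_{D_0}(p_\omega)\le w$ succeeds against this channel with probability $h$ when $z\sim D_0$. Consider the population
\[
D=(1-1/n)\,U_S+(1/n)\,D_0 .
\]
Given a uniform point $\omega$ of $A_\db$, output $p_\omega$ with the entries of $S$ removed. This predicate has $D$-weight at most $w$.

With probability at least $1/e$, exactly one row $z$ is drawn from the component $D_0$. Conditioned on this, $(z,\omega)$ is distributed as in the channel, and the predicate isolates whenever $p_\omega(z)=1$ and $z\notin S$. Only rows with $D_0(z)\le w$ can satisfy $p_\omega$, so $\Pr[p_\omega(z)=1\wedge z\in S]\le n^2w$. By Lemma~\ref{lem:lift} and \eqref{eq:base},
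\[
h\le e(1+nd)R_M(w)+n^2w\le e(1+nd+n)R_M(w)\le\delta(w).
\]
Now apply Lemma~\ref{lem:env}(b) and use $w\le\delta(w)$.
\end{proof}

Call $\vb$ \emph{$\theta$-predictable} if for some pool $S$, a sample of $n-1$ rows from $U_S$ equals $\vb$ as a multiset with probability at least $\theta$. An adversary can simply bet on such a $\vb$. So at $\vb$, the mechanism must resist an informed adversary, and we obtain a list.

\begin{lemma}\label{lem:pred}
If $\vb$ is $\theta$-predictable and $0<w\le1/n$, there is $B_\vb\subseteq\Omega$ with
\[
\mu(B_\vb)\le\frac{4\delta(w)}{\theta w}\qquad\text{and}\qquad\mu(A_{\vb+z}\setminus B_\vb)\le\frac{2\delta(w)}\theta\quad\text{for all }z.
\]
\end{lemma}

\begin{proof}
Take a pool $S$ that witnesses predictability and let $B_\vb=\{q_{S,w}\ge\theta/2\}$. Markov's inequality gives the first bound. On $A_{\vb+z}$ we have $a_{S,z}\ge\theta$. So $a_{S,z}-q_{S,w}\ge\theta/2$ on $A_{\vb+z}\setminus B_\vb$, which gives the second.
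\end{proof}

\subsection{Every PSO-secure mechanism can be made deterministic}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $n$ is large. Let $\ell=\lceil\log n\rceil$, $J=\binom n\ell$ and $\theta=8^{-\ell}$. Thus $J$ is superpolynomial while $1/\theta\le(2n)^3$. Call $\db$ \emph{concentrated} if some value occurs in it at least $n-\ell$ times, and \emph{spread} otherwise.

\begin{claim}\label{clm:split}
A spread dataset has at least $J$ distinct orderings. If $\db$ is concentrated, then every $\vb\subset\db$ is $\theta$-predictable.
\end{claim}

\begin{proof}
In a spread dataset, some set of values occupies between $\ell$ and $n-\ell$ rows. Indeed, take the most frequent value if it occurs at least $\ell$ times, and otherwise add values until they cover at least $\ell$ rows. The positions of these rows can be chosen in at least $J$ ways.

Now let $z^*$ occur at least $n-\ell$ times in $\db$, and let $S$ consist of $n$ copies of $\db$. Let the values other than $z^*$ in $\vb$ have multiplicities $c_1,c_2,\dots$, with sum $j\le\ell$. The probability of $\vb$ under $U_S^{n-1}$ is at least
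\[
\frac{(n-1)!}{(n-1-j)!\,\prod_ic_i!}\Bigl(1-\frac\ell n\Bigr)^{n}\prod_i\Bigl(\frac{c_i}n\Bigr)^{c_i}
\ge\Bigl(\frac{n-j}n\Bigr)^j4^{-\ell}\ge8^{-\ell}.\qedhere
\]
\end{proof}

By Fact~\ref{fact:diag} there is a constant $a\ge1$ with $\delta(n^{-a})\le\beta\theta/(4n)$. Apply Lemma~\ref{lem:pred} at weight $n^{-a}$ to give each $\theta$-predictable $\vb$ a list. These lists satisfy \eqref{eq:list} and have measure at most $n^a$. Let $C_\db$ be the resulting cores.

We take two nets from Lemma~\ref{lem:net}: $\Pi_0$ of intensity $\lambda_0=\lceil16t/\beta\rceil$, and $\Pi_1$ of intensity $\lambda_1=\lceil4J/\beta\rceil$. Both have the cores as targets, and both have the following tests:
\begin{enumerate}
\item the indicators of the lists, with $b_g=1$;
\item $q_{S,w}$ and $(a_{S,z}-q_{S,w})_+$, with $b_g=1$, for all $S$, all $z$, and all powers of two $w\in[2^{-n},1/n]$;
\item $g_{U_S,\mathcal P}$ for $\mathcal P=\{p:\wt_{U_S}(p)\ge w\}$, with $b_g=nw(1-w)^{n-1}$, for all $S$ and all $w\in\{1/n,2/n,\dots,1\}$.
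\end{enumerate}
The bound in the third item is valid because $nw(1-w)^{n-1}$ decreases on $[1/n,1]$. There are fewer than $e^t$ tests and targets. By \eqref{eq:core}, every core contains a point of $\Pi_0$ and at least $J$ points of $\Pi_1$. Every list contains at most $L=2\lambda_0n^a+t=\poly(n)$ points of $\Pi_0$.

\begin{center}
\fbox{\parbox{0.88\linewidth}{\textbf{Mechanism $F$.}
For each concentrated multiset $\db$, assign one point of $\Pi_0\cap C_\db$ to all its orderings. For each spread multiset $\db$, fix $J$ points of $\Pi_1\cap C_\db$ and distribute its distinct orderings among them as evenly as possible. On an ordered dataset, output the label of the assigned point.}}
\end{center}

$F$ solves $G$ because every point of a core has an acceptable label. For i.i.d.\ data, the ordering is uniform given the multiset. Let $\pi(\omega\mid\db)$ be the resulting probability of the point $\omega$ given the multiset $\db$. By Claim~\ref{clm:split},
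\begin{equation}\label{eq:flat}
\pi(\omega\mid\db)\le\tfrac2J\,\mathbf 1[\omega\in\Pi_1\cap A_\db]\qquad\text{for spread }\db.
\end{equation}

Fix a power of two $w\in[2^{-n},1/n]$, a distribution $D$, and an adversary. We even let the adversary see the point $\omega$, on which it outputs $p_\omega$ with $\wt_D(p_\omega)\le w$. Its success probability is at most the expected number of rows that satisfy $p_\omega$, which is
\begin{equation}\label{eq:hits}
n\E_{\vb\sim D^{n-1}}\ \E_{z\sim D}\ \sum_\omega\pi(\omega\mid\vb+z)\,p_\omega(z).
\end{equation}
If $\vb+z$ is concentrated, then $\vb$ has a list and $\omega\in\Pi_0\cap B_\vb$. These terms contribute at most $nLw$. By \eqref{eq:pool} and \eqref{eq:flat}, the remaining terms contribute at most
\begin{align*}
\frac{4n}J\max_S\sum_zD(z)\sum_{\omega\in\Pi_1}a_{S,z}(\omega)p_\omega(z)
&\le\frac{4n}J\max_S\Bigl(w\sum_{\Pi_1}q_{S,w}+\max_z\sum_{\Pi_1}(a_{S,z}-q_{S,w})_+\Bigr)\\
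&\le\frac{4n}J\bigl(6\lambda_1\delta(w)+2t\bigr).
\end{align*}
The first inequality is Lemma~\ref{lem:env}(a) for counting measure on $\Pi_1$. The second uses the tests and Lemma~\ref{lem:pool}. Since $\lambda_1\le5J/\beta$,
\[
R_F(w)\le O(n^2d/\beta)\cdot R_M(w)+nLw+8nt/J .
\]
Every negligible weight is at most a negligible power of two in $[2^{-n},1/n]$, and there all three terms are negligible. Hence $F$ is low-PSO secure. So far we have used only the low-PSO security of $M$. The next claim, proved in Appendix~\ref{app:main} from the third family of tests, completes the proof.

\begin{claim}\label{clm:high}
If $M$ is PSO secure, then $R^\high_F(w)$ is negligible for every $w=\omega(\log n/n)$.
\end{claim}
\end{proof}

\subsection{Doing without the order of the rows}

A symmetric mechanism must commit to one point for each multiset. We choose these points at random, once and for all, from cores that hold many net points. Then no single point is chosen often enough for an adversary to build a distribution around it.

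\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Write $\delta=\delta(w)$ and $q_S=q_{S,w}$. Let
\[
s_0=(t^2\beta/\delta)^{1/3}\qquad\text{and}\qquad\Delta=nt^2/s_0=ns_0^2\delta/\beta .
\]
Then $\Delta=O(n^4d^{5/3}(R_M(w)/\beta)^{1/3})$, so it suffices to achieve $R_F(w)=O(\Delta)$. If $\Delta>1/8$, any symmetric $F$ that solves $G$ will do. Otherwise let $s=\lceil s_0\rceil$. Then $4t\le s\le2s_0$, and $ns^2\delta\le4\Delta\beta\le\beta/2$. In particular $2\delta s\le\beta/(2n)$.

In this proof, \emph{predictable} means $(1/s)$-predictable. Lemma~\ref{lem:pred} gives each predictable $\vb$ a list that satisfies \eqref{eq:list} and has $w\mu(B_\vb)\le4\delta s$. Put $\eta=(t+3)/s$. Take a net $\Pi$ of intensity $\lceil4s/\beta\rceil$ with the cores as targets. The tests are $\mathbf 1_{B_\vb}$, $q_S$, and $\min\{\eta,(a_{S,z}-q_S)_+\}$, the last with $b_g=\eta$. Every core then contains at least $s$ points of $\Pi$. Using $w\le\delta$ and $t\le s$, the tests give
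\begin{align}
w\,|\Pi\cap B_\vb|&=O(s^2\delta/\beta),\label{eq:t1}\\
w\sum_\Pi q_S&=O(s\delta/\beta),\label{eq:t2}\\
\sum_\Pi\min\{\eta,(a_{S,z}-q_S)_+\}&=O(s\delta/\beta+t^2/s).\label{eq:t3}
\end{align}

Independently for each multiset $\db$, choose $\omega_\db$ uniformly from $\Pi\cap C_\db$. Define
\[
f_{S,z}(\omega)=\Pr_{\vb\sim U_S^{n-1}}[\vb\text{ is not predictable and }\omega_{\vb+z}=\omega].
\]

\begin{claim}
With positive probability, $f_{S,z}(\omega)\le\eta$ for all $S$, $z$ and $\omega$.
\end{claim}

\begin{proof}
If $f_{S,z}(\omega)>0$, then $\omega=\omega_{\vb_0+z}$ for some unpredictable $\vb_0$. Fix $(S,z,\vb_0)$ and condition on $\omega_{\vb_0+z}=\omega$. The multiset $\vb_0$ contributes at most $1/s$ to $f_{S,z}(\omega)$. The other unpredictable multisets contribute independent terms in $[0,1/s]$, with total mean at most $1/s$. By \eqref{eq:tail}, their sum exceeds $(2+t)/s$ with probability at most $e^{-t}$. There are fewer than $e^t$ triples.
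\end{proof}

Fix such a choice and let $F(\db)$ be the label of $\omega_\db$. Then $F$ is symmetric and solves $G$. Since $\omega_\db\in A_\db$, we also have $f_{S,z}\le a_{S,z}$. Therefore
\begin{equation}\label{eq:trunc}
(f_{S,z}-q_S)_+\le\min\{\eta,(a_{S,z}-q_S)_+\}.
\end{equation}
As in \eqref{eq:hits}, an adversary succeeds under $D$ with probability at most $n\E_{\vb,z}[p_{\omega_{\vb+z}}(z)]$. Predictable $\vb$ contribute at most $nw\max_\vb|\Pi\cap B_\vb|$. By \eqref{eq:pool} and Lemma~\ref{lem:env}(a), the others contribute at most
\[
2n\max_S\Bigl(w\sum_\Pi q_S+\max_z\sum_\Pi(f_{S,z}-q_S)_+\Bigr).
\]
By \eqref{eq:t1}--\eqref{eq:trunc}, the total is $O(ns^2\delta/\beta+nt^2/s)=O(\Delta)$.
\end{proof}

\section{Is the failure to compose inherent?}\label{sec:comp}

In one sense it is: no standard that accepts an exact count can accept $\omega(\log n)$ arbitrary counts together~\cite{CN20}. But this is consistent with a privacy budget of $O(\log n)$ that adds up across releases. The more serious failure in~\cite{CN20} is that of \emph{two} mechanisms, which no such budget can explain. We determine what must be excluded to avoid it. All mechanisms in this section are symmetric, and $d(n)$ is arbitrary unless stated otherwise.

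\begin{definition}[Composable standard]\label{def:standard}
A class $\mathcal C$ of mechanisms is a \emph{composable standard} if the following hold.
\begin{enumerate}
\item \emph{Security.} Every member of $\mathcal C$ is low-PSO secure.
\item \emph{Histograms.} For every partition of $X$ into $\poly(n)$ cells, the mechanism that outputs the exact cell counts is in $\mathcal C$.
\item \emph{Recoding.} If $M\in\mathcal C$ and $f:X\to X$, then $\db\mapsto M(f(x_1),\dots,f(x_n))$ is in $\mathcal C$.
\item \emph{Adaptive composition.} Let $M\in\mathcal C$, and suppose that $N_y\in\mathcal C$ for every sequence $y=(y_n)$ of outputs of $M$. Then the mechanism that draws $y\gets M(\db)$ and outputs $(y,N_y(\db))$, using fresh coins for $N_y$, is in $\mathcal C$.
\end{enumerate}
\end{definition}

Recoding is the preprocessing axiom of~\cite{BPP25}. A histogram can be computed from $O(\log n)$ of the predicate mechanisms of~\cite{CN20}, each of which releases one bit per row. So the second condition says that these releases fit within the budget. The first condition must be restricted to low weights, because the empty cells of a histogram, together with one cell of count one, can form a heavy isolating predicate.

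\begin{theorem}\label{thm:largest}
The informed-secure mechanisms form a composable standard, and every composable standard is contained in it.
\end{theorem}

\begin{proof}
By Fact~\ref{fact:diag} and Lemma~\ref{lem:env}, $M$ is informed-secure if and only if
\begin{equation}\label{eq:char}
\text{for each $c$ there is $a$ such that, for large $n$, $M$ has an $(n^a,n^{-c})$-envelope at every $\vb$.}
\end{equation}

\emph{The four conditions hold.} Security follows from $R_M\le nI_M$. The menu size of a histogram is at most its number of cells. An envelope for $M$ at $f(\vb)$ is an envelope for the recoded mechanism at $\vb$.

For composition, choosing the worst $y_n$ for each $n$ shows that $\max_yI_{N_y}(w)$ is negligible for negligible $w$. By Fact~\ref{fact:diag}, for each $c$ a single $a$ works in \eqref{eq:char} for $M$ and for all $N_y$. Let $q$ and $q'_y$ be the envelopes at $\vb$, and let $P$ and $P'_y$ be the output distributions on $\vb+z$. The function $q(y)q'_y(y')$ has mass at most $n^{2a}$, and
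\[
\sum_{y,y'}\min\{P(y)P'_y(y'),\,q(y)q'_y(y')\}\ge\sum_y\min\{P(y),q(y)\}\sum_{y'}\min\{P'_y(y'),q'_y(y')\}\ge1-2n^{-c}.
\]
So it is an $(n^{2a},2n^{-c})$-envelope for the composition.

\emph{Maximality.} Suppose that a composable standard contains a mechanism $M$ that is not informed-secure. Then there are a negligible $w$ and a constant $c$ such that, for infinitely many $n$, some strategy with $D_0$-weight at most $w$ succeeds with probability at least $n^{-c}$ against the channel at some $\vb$. Here $D_0$ and $\vb$ depend on $n$. Since $I_M(w)\le2^dw$, we have $2^d\ge n^2$ when such an $n$ is large. Fix a set $S\subseteq X$ of $n^2$ distinct values.

First release the histogram with one cell for each value in $S$ and one cell for $X\setminus S$. If the histogram $y$ shows $n-1$ distinct values of $S$ and one other row, let $f_y$ map those $n-1$ values to the rows of $\vb$ and fix everything else. Otherwise let $f_y$ be the identity. Then release $M$ on the data recoded by $f_y$. By conditions 2--4, the combined mechanism is in the standard.

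Let $D=(1-1/n)U_S+(1/n)D_0$. With probability at least $1/(2e)$, exactly one row $z$ comes from $D_0$ and the others are distinct. If also $z\notin S$, then the second release is $M(\vb+z)$. Run the informed strategy on it and remove $S$ from the resulting predicate. As in Lemma~\ref{lem:pool}, this predicate has $D$-weight at most $w$ and isolates with probability at least $(n^{-c}-n^2w)/(2e)$. This is not negligible, which contradicts condition 1.
\end{proof}

\begin{theorem}\label{thm:mixture}
$M$ is informed-secure if and only if for every $c$ there is an $a$ such that the following holds for all large $n$. Some distribution over symmetric deterministic mechanisms of menu size at most $n^a$ has, on every dataset, output within statistical distance $n^{-c}$ of that of $M$.
\end{theorem}

\begin{proof}
Given such a mixture, \eqref{eq:menu} implies $I_M(w)\le n^aw+n^{-c}$, and $c$ is arbitrary.

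Conversely, use \eqref{eq:char} to take $(K,n^{-c-2})$-envelopes with $K\le\poly(n)$, and form the sets $B_\vb$ as in Theorem~\ref{thm:menu}. Draw a sequence of $n|Y|$ independent uniform points of $\Omega$. It defines a deterministic mechanism. On input $\db$, find the first point in $A_\db$. Output its label if, for every $\vb\subset\db$, the point lies in $B_\vb$ and $B_\vb$ contains at most $2nK+n$ points of the sequence. In all other cases output $\bot$. The menu size is at most $2nK+n+1$.

Fix $\db$. The first point exists except with probability $e^{-n}$, and it is then uniform in $A_\db$. It misses some $B_\vb$ with probability at most $n^{-c-1}$. By \eqref{eq:tail}, some $B_\vb$ with $\vb\subset\db$ has too many points with probability at most $ne^{-n}$. The total error is at most $n^{-c}$ for large $n$.
\end{proof}

Combining Theorem~\ref{thm:largest}, \eqref{eq:char} and Theorem~\ref{thm:menu} gives the composable counterpart of Theorem~\ref{thm:main}.

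\begin{corollary}\label{cor:composable}
Let $d\le\poly(n)$. A task is solved with probability $1/\poly(n)$ by a member of some composable standard if and only if it is solved by a symmetric deterministic mechanism of polynomial menu size.
\end{corollary}

For these mechanisms the budget is explicit. Menu sizes at most multiply under adaptive composition, so their logarithms add, and an exact count costs one bit.

\section{Limits of deterministic anonymization}\label{sec:limits}

Both results in this section use one attack.

\begin{lemma}\label{lem:attack}
Let $F$ be symmetric and deterministic. Suppose that rows $z_1,\dots,z_r$, all different from $z^*$, give distinct outputs $F(z^*,\dots,z^*,z_i)$. Then $R_F(1/(nr))\ge1/e$.
\end{lemma}

\begin{proof}
Give $z^*$ mass $1-1/n$ and each $z_i$ mass $1/(nr)$. With probability at least $1/e$, exactly one row differs from $z^*$. The output then determines that row.
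\end{proof}

\subsection{Rounding a table enables predicate singling out}

Let rows encode vectors in $\{0,\frac1{n-1},\frac2{n-1},\dots,1\}^k$. A \emph{rounding rule} is a deterministic mechanism that depends only on the vector of $k$ column totals. It may round the totals jointly in any way. The volume argument below is a discrete version of that of Vander Woude et al.~\cite{VDP23}.

\begin{theorem}\label{thm:round}
Let $\alpha\ge1$ be an integer with $n\ge4\alpha+1$. If a rounding rule $F$ always reports every total to within $\alpha$, then $R_F(2^{-k/(4\alpha+3)})\ge1/e$. Hence a low-PSO-secure rounding rule with integer error bound $\alpha\ge1$ has $\alpha=\Omega(\min\{n,k/\log n\})$.
\end{theorem}

\begin{proof}
Color each vector of totals in $\{0,\dots,n\}^k$ by its output. A color class $T$ has at most $(2\alpha+1)^k$ points. The Brunn--Minkowski inequality for $T+[0,1]^k$ and $[-1,0]^k$ gives
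\[
|T-\zo^k|\ge(|T|^{1/k}+1)^k\ge|T|\Bigl(1+\frac1{2\alpha+1}\Bigr)^k .
\]
The left side counts the $b\in\{-1,\dots,n\}^k$ for which the cube $b+\zo^k$ meets $T$. Summing over the classes, some cube meets $L$ colors, where
\[
L\ge\Bigl(\frac{n+1}{n+2}\Bigr)^k\Bigl(1+\frac1{2\alpha+1}\Bigr)^k\ge\Bigl(1+\frac1{4\alpha+3}\Bigr)^k\ge2^{k/(4\alpha+3)}.
\]
In particular $L\ge2$. Moving $b$ to the nearest point of $\{0,\dots,n-1\}^k$ loses no colors. Let $z^*=b/(n-1)$, so that $(z^*,\dots,z^*,z)$ has totals $b+z$. At least $L-1$ rows $z\in\zo^k$ other than $z^*$ give distinct outputs. Apply Lemma~\ref{lem:attack}, noting that $n(L-1)\ge L$.
\end{proof}

For $k=n^{3/2}$, a secure rounding rule therefore has error $\Omega(n)$, the same order as publishing nothing. The deterministic mechanism of Corollary~\ref{cor:totals} has error $\widetilde O(n^{3/4})$.

\subsection{The dependence on row length}

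\begin{proposition}\label{prop:d}
For every $s\ge1$ there is a task with $d=O(s\log(ns))$ that is solved with probability $1/2$ by a mechanism $M$ that ignores its input, so that $R_M(1/(ns))\le1/s$. Every symmetric deterministic $F$ that solves it has menu size greater than $s$ and $R_F(1/(ns))\ge1/e$.
\end{proposition}

\begin{proof}
Each row encodes a subset of $\{1,\dots,2ns\}$ of size at most $s$. The task is to output an element that is in no row. A uniformly random element works with probability at least $1/2$. If the menu of $F$ at $(\emptyset,\dots,\emptyset)$ had at most $s$ elements, then $F$ would fail when the last row equals that menu. So there are $s$ nonempty rows with distinct outputs, and Lemma~\ref{lem:attack} applies.
\end{proof}

\subsection{Reflections on the cost of determinism}

Proposition~\ref{prop:d} shows that the linear dependence on $d$ in Theorem~\ref{thm:menu} is optimal up to a logarithmic factor. We do not know whether the factor $n$ there is needed. In Theorem~\ref{thm:sym} the mechanism depends on the weight threshold. We do not know whether a single symmetric mechanism can always serve all negligible weights, although Corollary~\ref{cor:composable} provides one in the composable case. Finally, our constructions examine exponentially many datasets. The most useful next step would be a polynomial-time version of Corollary~\ref{cor:totals}.

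\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Fact~\ref{fact:diag}]
The second condition implies the first by monotonicity. If it fails for some $c$, choose $n_1<n_2<\cdots$ with $\rho_{n_a}(n_a^{-a})>n_a^{-c}$. Set $w(n_a)=n_a^{-a}$, and $w(n)=2^{-n}$ for all other $n$. Then $w$ is negligible and $\rho_n(w(n))$ is not.
\end{proof}

\begin{proof}[Proof of \eqref{eq:tail} and Lemma~\ref{lem:net}]
The case $b=0$ is trivial. Otherwise, $e^u\le1+2u$ on $[0,1]$ gives $\E e^{Z/b}\le e^{2\E Z/b}$, and Markov's inequality gives \eqref{eq:tail}.

For the lemma, draw $\lambda|Y|$ independent uniform points of $\Omega$. They are almost surely distinct. The sum of $g$ over them has mean $\lambda\int g\,d\mu$, so each test fails with probability at most $e^{-t}$. By the Chernoff bound, each target fails with probability at most $e^{-\lambda\mu(C)/8}\le e^{-t}$. A union bound completes the proof.
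\end{proof}

\section{Omitted proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Claim~\ref{clm:high}]
We may assume $n\ge16$ and $w\ge2/n$. Suppose that an adversary isolates under $D$ with probability $\gamma$, using predicates of $D$-weight at least $w$.

Draw $S\sim D^{n^2}$ and form $\db$ from $n$ independent uniform positions of $S$. With probability at least $1/2$ the positions are distinct. Conditioned on distinct positions, $\db\sim D^n$, and the other $n^2-n$ entries are independent of $\db$ and hence of the adversary's predicate $p$. Given $\db$, the number of these entries that satisfy $p$ is binomial, with mean at least $\frac{15}{16}n^2w\ge30$. By Chebyshev's inequality it is at least $n^2w/2$ with probability at least $1/2$. So for some pool $S$, the adversary isolates under $U_S$ with a predicate of $U_S$-weight at least $w/2$, with probability at least $\gamma/4$.

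Let $w'=\lfloor nw/2\rfloor/n$, and let $g$ be the test of the third family for $S$ and $w'$. Isolation depends only on the multiset. Concentrated datasets use points of $\Pi_0\cap A_\db$, and spread datasets obey \eqref{eq:flat}. Therefore
\[
\frac\gamma4\le\sum_{\Pi_0}g+\frac2J\sum_{\Pi_1}g
\le\Bigl(2\lambda_0+\frac{4\lambda_1}J\Bigr)(1+nd)\,R^\high_M(w')+3t\cdot nw'(1-w')^{n-1},
\]
where the second inequality uses Lemmas~\ref{lem:net} and~\ref{lem:lift}. Both $\lambda_0$ and $\lambda_1/J$ are polynomially bounded, and $w'=\omega(\log n/n)$. So the right side is negligible, and it does not depend on $D$ or on the adversary.
\end{proof}

\end{document}
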